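# Drawing Metrics in the Plane: Multiplicative Approximations for Kamada–Kawai and Sammon Stress

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a metric $d$ on $n$ points with distances in $[1,\Delta]$, the Kamada–Kawai formulation of multidimensional scaling asks for points $x_1,\dots,x_n$ in the plane that minimize $\sum_{i<j}(\|x_i-x_j\|/d_{ij}-1)^2$. Bakshi, Cohen-Addad, Hopkins, Jayaram and Lattanzi asked for a constant-factor approximation that takes polynomial time for superlogarithmic $\Delta$. We answer their question in the plane and on the line, with factor $1+\varepsilon$.

Our algorithm takes time $n^{O(1)}\exp((\log\Delta/\varepsilon)^{O(1)})$ whenever $d$ is integral or $n$ exceeds a fixed polynomial in $\Delta$. It is thus a polynomial-time approximation scheme for $\Delta$ up to $\exp((\log n)^{\Omega(1)})$, and a quasi-polynomial-time approximation scheme for drawing any connected graph. Earlier algorithms either have additive error or take time exponential in $\Delta$. The result extends to Sammon's stress and to every fixed power of the residuals.

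**Index Terms:** Approximation Algorithms, Multidimensional Scaling, Dimensionality Reduction, Graph Drawing, Coresets

## 1 Introduction

We first state a general embedding problem, and then its best-known instance and the question about it that we answer.

**Minimizing weighted stress.** Let $d$ be a metric on $[n]=\{1,\dots,n\}$ with $1\le d_{ij}\le\Delta$ for $i\ne j$, where $\Delta\ge2$. Fix a dimension $k\in\{1,2\}$ and constants $p\ge1$ and $\gamma\in[0,2]$. The cost of an embedding $x=(x_1,\dots,x_n)$ into $\mathbb R^k$ is

$$\mathrm{cost}(x)=\sum_{i<j}f_{ij}(x_i,x_j),\qquad f_{ij}(a,b)=\frac{\big|\,\|a-b\|-d_{ij}\big|^p}{d_{ij}^{\gamma}}.\tag{1}$$

We write $\mathrm{OPT}$ for its minimum.

**The Kamada–Kawai objective** [16] is the case $p=\gamma=2$, the sum of squared relative errors. It is a standard formulation of multidimensional scaling (MDS). With $k=2$ and $d$ the shortest-path metric of a graph, it is also the usual stress model of graph drawing [13]. In practice it is minimized by local search, with no guarantee of reaching the global optimum.

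Placing all points at one location costs less than $n^2$ under this objective. An additive error of $\varepsilon n^2$ therefore says little about inputs that have a good drawing. Such inputs also have $\Delta=n^{\Omega(1)}$, so time exponential in $\Delta$ is prohibitive for them. Bakshi et al. [7, Problem 3.1] ask for a constant-factor approximation that takes polynomial time for superlogarithmic $\Delta$.

### 1.1 Generalizations

Our proofs cover the following variants.

**Other weights.** For $p=2$, the choice $\gamma=1$ is Sammon's stress [20], and $\gamma=0$ is Kruskal's raw stress [17]. Both are also raised in [7, Section 3].

**Other powers.** Any fixed $p\ge1$ is allowed. For example, $p=\gamma=1$ gives the sum of relative errors.

**Restricted positions.** The points may be required to lie in a given finite subset of the plane; see Theorem 7.

### 1.2 Our contribution

**A multiplicative approximation scheme.** We compute an embedding of cost at most $(1+\varepsilon)\mathrm{OPT}+\alpha n^2$, in time polynomial in $n$ and quasi-polynomial in $\Delta/\alpha$; see Theorem 9. The additive term can then be removed when $d$ is integral or $n$ is large compared with $\Delta$; see Corollary 10 and Table 1.

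**A framework** reduces a sum of pairwise costs to a linear program. It requires a hierarchy of cuts and, for each cut, a short list of candidate upper bounds on the cost across it; see Theorem 2.

**Landmarks for shells.** The weights in (1) are largest on short pairs, and many short pairs may cross a cut. We choose the cuts so that these pairs lie in thin shells around a pivot. In the plane, polylogarithmically many landmarks then control all the relevant distances in a shell simultaneously; see Lemma 5.

| Source | Guarantee | Time |
|---|---|---|
| Demaine et al. [11] | $\mathrm{opt}+\varepsilon$ | $n^2\exp((\Delta/\varepsilon)^{O(1)})$ |
| Bakshi et al. [7] | $\tilde O(\log\Delta)\,\mathrm{opt}^{\Omega(1)}+\varepsilon$ | $n^{O(1)}\exp((\log\Delta/\varepsilon)^{O(1)})$ |
| Theorem 9 | $(1+\varepsilon)\,\mathrm{opt}+\alpha$ | $n^{O(1)}\exp((\log(\Delta/\alpha)/\varepsilon)^{O(1)})$ |
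| Corollary 10 ($d$ integral or $n\ge c_0\Delta^6$) | $(1+\varepsilon)\,\mathrm{opt}$ | $n^{O(1)}\exp((\log\Delta/\varepsilon)^{O(1)})$ |

*Table 1: Guarantees for the Kamada–Kawai objective, with costs divided by $n^2$. The first two rows hold in every fixed dimension and do not need the triangle inequality. Ours are for metrics and $k\le2$.*

## 2 Related Work

**Kamada–Kawai.** Demaine et al. [11] proved NP-hardness on the line, even for graph metrics of bounded diameter. Their additive scheme becomes multiplicative on graphs of small diameter, in time exponential in the diameter. Bakshi et al. [7] reduced the dependence on $\Delta$ using the Sherali–Adams hierarchy, at the price of a weaker guarantee. Bartal, Fandina and Neiman [9] use semidefinite programming and random projection, with an additive error that is small only for large $k$. We know of no earlier constant-factor approximation for all graphs in quasi-polynomial time.

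**Unweighted errors.** Dhamdhere [12] gave an $O(\log^{1/p}n)$-approximation for the $\ell_p$ norm of the errors on the line. Anderson, Bakshi and Hopkins [2] gave a polynomial-time additive scheme for raw stress in fixed dimension. Locating points from a few guessed landmarks was used for the maximum error in [15] and [6].

**Sampling and decompositions.** Guessing the values of a sample and then solving a linear program is due to Arora, Karger and Karpinski [4]. Our reduction of $n$ follows the subsampling and duality approach of Alon et al. [1]. Random hierarchical partitions are classical [3], [8], and linear programs are rounded along a tree in, for example, [14]. The importance sampling that we use is that of Langberg and Schulman [18]. Varadarajan and Xiao [21] derived sampling probabilities from small sets that dominate every loss. Our new ingredients are the choice of cuts and the domination bound for their shells.

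## 3 Optimization Framework

In this section $\Omega$ is any finite set, and $f_{ij}(a,b)=f_{ji}(b,a)$ are arbitrary pairwise costs on $\Omega$.

**Definition 1 (cut trees and tables).** A *cut tree* is a binary tree whose root is $[n]$, whose leaves are singletons, and in which every internal node $C$ is the disjoint union of its children $A$ and $B$. A *table* for $C$ is a function $T:A\times\Omega\to\mathbb R$. For $x\in\Omega^n$ put $F(i,a)=\sum_{j\in B}f_{ij}(a,x_j)$ and

$$\mathrm{gap}_C(T,x)=\sum_{i\in A}\max_{a\in\Omega}\big[(F-T)(i,a)-(F-T)(i,x_i)\big].$$

A small gap means that, after adding a constant to each row, $T$ bounds $F$ from above everywhere and is nearly tight at $x$. The next theorem shows that a list containing such a table is enough, even though $x$ is unknown.

**Theorem 2 (optimizing over menus).** Suppose that we are given a cut tree of depth $D$ and, for each internal node $C$, a nonempty *menu* $\mathcal M_C$ of at most $P$ tables. By solving a linear program of size $(n|\Omega|P^D)^{O(1)}$, we can sample $x'\in\Omega^n$ such that for every $x\in\Omega^n$,

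$$\mathbb E\,\mathrm{cost}(x')\le \mathrm{cost}(x)+\sum_C\min_{T\in\mathcal M_C}\mathrm{gap}_C(T,x).$$

*Proof.* Let the menu of each leaf be $\Omega$. A *history* of a node chooses one menu item at every node on the path from the root to it, inclusive. Introduce a variable $\mu(h)\ge0$ for each history $h$ of each node. The variables of the root must sum to $1$. For each history $h$ of $C$ and each child of $C$, the extensions of $h$ to that child must have total mass $\mu(h)$.

Let $h$ be a history of an internal node $C$, and let $T_h$ be its last table. For $i\in C$, let $\mu(h;i,a)$ be the total mass of the histories of the leaf $\{i\}$ that extend $h$ and end in $a$. For each $i\in A$ add a free variable $\xi(h,i)$ and the constraints

$$\sum_{j\in B}\sum_{b\in\Omega}\mu(h;j,b)f_{ij}(a,b)\le\mu(h)T_h(i,a)+\xi(h,i)\qquad(a\in\Omega).\tag{2}$$

Minimize the sum, over all such $C,h,i$, of

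$$\xi(h,i)+\sum_a\mu(h;i,a)T_h(i,a).\tag{3}$$

To round, choose the root's item according to $\mu$. Given the history $h$ of a node, extend it to its two children independently, choosing an extension $h'$ with probability $\mu(h')/\mu(h)$. The choices at the leaves form $x'$.

History $h$ occurs with probability $\mu(h)$. Given $h$, the positions $x_i'$ and $x_j'$ for $i\in A$ and $j\in B$ are independent, with laws $\mu(h;i,\cdot)/\mu(h)$ and $\mu(h;j,\cdot)/\mu(h)$. Multiply (2) by $\mu(h;i,a)/\mu(h)$ and sum over $a$. This shows that $\mathbb E\big[\mathbf 1_h\sum_{j\in B}f_{ij}(x_i',x_j')\big]$ is at most (3). The same holds if $\mu(h)=0$, because (2) then forces $\xi(h,i)\ge0$. Each pair is separated at exactly one node, so $\mathbb E\,\mathrm{cost}(x')$ is at most the value of the program.

Finally, fix $x$ and one table per internal node. Give mass $1$ to the resulting histories, set $\xi(h,i)=\max_a(F-T_h)(i,a)$ on them, and set all other variables to $0$. This solution is feasible, and its value is $\mathrm{cost}(x)$ plus the sum of the gaps. ∎

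## 4 Algorithms for Drawing Metrics in the Plane

**Notation.** We write $X\lesssim Y$ for $X=O(Y)$. Hidden constants, and the sufficiently large constants $c_0,c_1,c_2$, depend only on $p$. We regard the line as a subset of the plane.

Let $\Omega\subset\mathbb R^2$ be finite, and let $\mathrm{OPT}_\Omega$ be the least cost on $\Omega^n$. Let $N\ge\max\{n,\Delta,|\Omega|,\operatorname{diam}\Omega\}$ and $L=\lceil\log_2N\rceil$. The residual of a pair is $e_{ij}(x)=\big|\|x_i-x_j\|-d_{ij}\big|$.

To compare two embeddings we use pairs of points. For $z=(a,b)$ and $z'=(a',b')$ in $\mathbb R^2\times\mathbb R^2$, define

$$\delta(z,z')=\big|\,\|a-a'\|-\|b-b'\|\,\big|.$$

We use Bourgain's embedding [10] in its algorithmic form [19]: in expected polynomial time one can find $M=O(\log^2n)$ functions $\varphi_m:[n]\to\mathbb R$, each $1$-Lipschitz for $d$, such that $\max_m|\varphi_m(u)-\varphi_m(v)|\gtrsim d_{uv}/\log n$ for all $u,v$. We fix $\beta>0$ with $1/\beta\lesssim L^3$ such that

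$$\max_m|\varphi_m(u)-\varphi_m(v)|\ge2M\beta\,d_{uv}.\tag{4}$$

Running times are in expectation, and elementary operations on reals have unit cost. Before solving a linear program we round its costs and table entries. Rounding them by $\theta$ changes the cost and the total gap by $O(n^2\theta)$, so logarithmically many bits suffice for our bounds.

### 4.1 Algorithm 1: Split

> **Algorithm 1: Split$(C)$**
>
> **Input:** A set $C\subseteq[n]$ with $|C|\ge2$.
> **Output:** A partition $(A,B)$, a pivot $o$, and shells $S_r$.
>
> 1. Let $s$ be the least power of two with $s\ge\max_{u,v\in C}d_{uv}$. The *scales* are $r=1,2,4,\dots,s$. A pair in $C$ is *long* if its distance exceeds $s/2$.
> 2. Draw $o\in C$, $\zeta\in[-1,1]^M$ and $\tau\in[0,2s]$ uniformly and independently.
> 3. Set $t_u=d_{ou}+\frac1{4M}\sum_m\zeta_m(\varphi_m(u)-\varphi_m(o))$ for $u\in C$.
> 4. Set $A=\{u\in C:t_u\le\tau\}$, $B=C\setminus A$, and $S_r=\{u\in C:|t_u-\tau|\le2r\}$.
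> 5. Accept if $(A,B)$ separates at least a $\beta/32$ fraction of the long pairs and $|S_r|\le\frac{256L}{\beta}\cdot\frac rs|C|$ for every scale $r$. Otherwise return to Step 2.

**Overview.** The algorithm cuts along a perturbed sphere around a random pivot. It accepts a cut that makes progress and has few points near it. Applying it recursively, starting from $[n]$, produces a cut tree.

**Intuition.** A separated pair of length about $r$ has weight about $r^{-\gamma}$ and lies in $S_r$. Any fixed pair $u,v$ lies in $S_r$ with probability at most about $(r/d_{uv})^2$. Since $\gamma\le2$, we can afford to give the weight $r^{-\gamma}$ to *all* pairs in the shell. This makes the shell a dense instance, where sampling can work.

### 4.2 Algorithm 2: Improve

Given $y\in\Omega^n$ and $\eta\in(0,1/2]$, define the truncated change in cost

$$g_{ij}(a,b)=\big(f_{ij}(a,b)-f_{ij}(y_i,y_j)\big)\cdot\mathbf 1\big[\delta((a,y_i),(b,y_j))>\eta\,e_{ij}(y)\big].$$

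> **Algorithm 2: Improve$(y,\eta)$**
>
> **Input:** An embedding $y\in\Omega^n$ and an accuracy $\eta$.
> **Output:** An embedding that satisfies Theorem 7.
>
> 1. Build a cut tree with Algorithm 1.
> 2. For each internal node $C$, let $\mathcal M_C$ consist of all sums of at most $(L/\eta)^{c_1}$ functions of $(i,a)$ of the following two types.
>    - (I) $\;q\cdot\mathbf 1[r/2<d_{ij}\le r]\,g_{ij}(a,b)$, with $j\in B$.
>    - (II) $\;q\cdot\eta r^{-\gamma}\,\mathbf 1[i\in S_r]\,\delta((a,y_i),(b,y_j))^p$, with $j\in C$.
>
>    Here $b\in\Omega$, $r$ is a scale, and $q$ is a ratio of two positive integers, each at most $(N/\eta)^{c_1}$.
> 3. Return the embedding given by Theorem 2.

**Overview.** Each menu has $\exp((L/\eta)^{O(1)})$ tables. A table guesses a weighted sample of indices and their optimal positions. Terms of type (I) estimate the cost across the cut. Terms of type (II) charge a position for disagreeing with the landmarks, and this charge covers the estimation error.

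**Intuition.** Sampling fails if many small clusters can be reflected independently with little effect on distant points. This can happen when the clusters lie along a line. In a shell they lie near a circle around the pivot. The pivot and two points of an arc then determine all nearby positions stably.

### 4.3 Algorithm 3: Subsample and Extend

Put $f_{ii}=0$. A *fractional embedding* $\mu$ assigns to each index a distribution $\mu_i$ on $\Omega$. We extend $f_{ij}$ and tables to distributions by taking expectations. For a list $I$ of indices and a table $T:[n]\times\Omega\to\mathbb R$, define

$$F^I_\mu(i,a)=\operatorname*{avg}_{j\in I}f_{ij}(a,\mu_j),\qquad \Gamma_I(T;\mu,\nu)=\operatorname*{avg}_{i\in I}\big[T(i,\mu_i)+F^I_\nu(i,\mu_i)-T(i,\nu_i)\big].$$

> **Algorithm 3: Draw$(d,\varepsilon,\alpha)$**
>
> **Input:** A metric $d$ and $\varepsilon,\alpha\in(0,1/2]$.
> **Output:** An embedding that satisfies Theorem 9.
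>
> 1. Let $\Omega$ be the grid of Lemma 8(i) for the error $\alpha/2$. Set $K=\lceil c_2\max\{\Delta,|\Omega|,\operatorname{diam}\Omega,\max f_{ij},1/\alpha\}\rceil$, where $\max f_{ij}$ is taken over all pairs and all positions in $\Omega$.
> 2. If $n\le100K^{22}$, apply Theorem 7 with $N=100K^{22}$ and return the result.
> 3. Draw a list $I$ of $K^{11}$ independent uniform indices, and fail if two coincide. Let $J$ be its first $K^5$ entries.
> 4. Apply Theorem 7 with $N=K^{11}$ to the unordered set $I$, obtaining $x\in\Omega^I$. Set $T=F^J_x$.
> 5. By linear programming, find $\mu$ that minimizes $\max_\nu\Gamma_{[n]}(T;\mu,\nu)$.
> 6. Round the product distribution $\mu$ by the method of conditional expectations.

**Overview.** The expensive algorithm runs on only $(\Delta/\alpha)^{O(1)}$ points. One linear program extends its solution to the others.

## 5 Statements of Main Results

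### 5.1 Cuts and landmarks

Fix $x,y\in\Omega^n$. In the application, $x$ is optimal and $y$ is the current embedding. Put

$$z_i=(x_i,y_i),\qquad E_{ij}=e_{ij}(x)+e_{ij}(y),$$

so that $\delta(z_i,z_j)\le E_{ij}$ and $E_{ii}=0$. With sums over ordered pairs, define

$$\Phi(C)=\sum_{u\ne v\in C}d_{uv}^{-\gamma}E_{uv}^p,\qquad Q(S,o)=\sum_{u,v\in S}E_{uv}^p+|S|\sum_{u\in S}E_{ou}^p.$$

The first lemma describes the shells and bounds their total weighted error. All proofs for this section are in the appendix.

**Lemma 3 (cuts).** Algorithm 1 builds, in expected polynomial time, a cut tree of depth $O(L^5)$ with the following properties.

(i) At every internal node, if $i\in A$, $j\in B$ and $d_{ij}\le r$, then $i,j\in S_r$.

(ii) Every shell $S=S_r$ with pivot $o$ satisfies

$$|d_{ou}-d_{ov}|\le4r+d_{uv}/4\qquad(u,v\in S).\tag{5}$$

(iii) $\mathbb E\sum_C\sum_r r^{-\gamma}Q(S_r,o)\lesssim L^{13}\,\Phi([n])$.

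The next lemma is where planarity is essential. It says that three suitably placed landmarks determine the distance between two further points, with linear error.

**Lemma 4 (three landmarks).** Let $(a_m,b_m)\in\mathbb R^2\times\mathbb R^2$ for $m=0,\dots,4$, let $\rho=\|b_1-b_2\|$, and let $\lambda\ge0$. Suppose that:

(i) $b_1$ and $b_2$ lie in a closed sector with apex $b_0$ and angle $1/2$ radian, and $\big|\|b_0-b_1\|-\|b_0-b_2\|\big|\le3\rho/8+\lambda$;

(ii) $\|b_3-b_1\|\le4\rho$ and $\|b_4-b_1\|\le4\rho$;

(iii) $\delta((a_m,b_m),(a_{m'},b_{m'}))\le\lambda$ whenever $\{m,m'\}\ne\{3,4\}$.

Then $\delta((a_3,b_3),(a_4,b_4))\lesssim\lambda$.

Our main technical lemma bounds, by a single product, the change in every relevant distance within a shell. It holds for every position $a$ at which point $i$ might be placed.

**Lemma 5 (simultaneous domination).** Let $r\ge1$, $o\in[n]$ and a nonempty $S\subseteq[n]$ satisfy (5), and let $Q>Q(S,o)$. There are

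- a list $U$ of $O(L^3)$ landmarks from $S\cup\{o\}$, with weights $m_\ell\in[n]$, and
- positive multiples $\omega_i$ of $1/n$, for $i\in S$, with $\sum_i\omega_i\lesssim L^3$,

such that $\Lambda(z)=\sum_{\ell\in U}m_\ell\,\delta(z,z_\ell)^p$ has the following properties.

(i) $\Lambda(z_i)\le Q\omega_i$ for every $i\in S$.

(ii) If $i,j\in S$ and $a\in\mathbb R^2$ satisfy $\|a-x_j\|+\|y_i-y_j\|\ge\eta r/4$, then $z=(a,y_i)$ satisfies

$$\delta(z,z_j)^p\lesssim\eta^{-p}\,\omega_j\,\big(\Lambda(z)+Q\omega_i\big).$$

Sampling in proportion to $\omega_j$ now shows that each menu contains a good table.

**Lemma 6 (good tables).** At every internal node $C$ in Algorithm 2,

$$\min_{T\in\mathcal M_C}\mathrm{gap}_C(T,x)\lesssim\eta\sum_{i\in A,\,j\in B}f_{ij}(y_i,y_j)+\eta L^3\sum_rr^{-\gamma}Q(S_r,o).$$

### 5.2 Approximation schemes

The error of Algorithm 2 is a small fraction of the current cost, so repeating it gives a multiplicative guarantee.

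**Theorem 7 (restricted positions).** The output of Improve$(y,\eta)$ has expected cost at most $\mathrm{OPT}_\Omega+O(\eta L^{16})\,\mathrm{cost}(y)$. Consequently, for $\varepsilon\in(0,1/2]$, in time $\exp((L/\varepsilon)^{O(1)})$ we can find an embedding in $\Omega^n$ whose cost is at most $(1+\varepsilon)\mathrm{OPT}_\Omega+1/N$ with probability at least $0.9$.

To pass to unrestricted positions we need a grid and a lower bound on the optimum. Versions of (i) and (ii) below for the Kamada–Kawai objective appear in [7] and [11].

**Lemma 8.**

(i) For $\alpha\in(0,1/2]$ there is an explicit grid $\Omega\subset\mathbb R^k$, of size and diameter $(\Delta/\alpha)^{O(1)}$, with $\mathrm{OPT}_\Omega\le\mathrm{OPT}+\alpha n^2$.

(ii) If $n\ge c_0\Delta^6$, then $\mathrm{OPT}\gtrsim n^2/\Delta^8$.

(iii) If $d$ is integral, then either $\mathrm{OPT}\ge\Delta^{-O(1)}$, or an embedding of cost $0$ exists and can be found in polynomial time.

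**Theorem 9 (main theorem).** Fix $k\in\{1,2\}$, $p\ge1$ and $\gamma\in[0,2]$. For every metric with distances in $[1,\Delta]$ and all $\varepsilon,\alpha\in(0,1/2]$, Algorithm 3 runs in time $n^{O(1)}\exp((\log(\Delta/\alpha)/\varepsilon)^{O(1)})$. With probability at least $2/3$, its output has cost at most $(1+\varepsilon)\mathrm{OPT}+\alpha n^2$.

**Corollary 10 (multiplicative approximation).** If $d$ is integral or $n\ge c_0\Delta^6$, then an embedding of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found with probability at least $2/3$ in time $n^{O(1)}\exp((\log\Delta/\varepsilon)^{O(1)})$. In particular, the Kamada–Kawai and Sammon objectives in the plane have:

(i) a randomized polynomial-time approximation scheme for metrics with $\Delta\le\exp((\log n)^c)$, for a constant $c>0$ and all $n$ above a constant;

(ii) a randomized quasi-polynomial-time approximation scheme for shortest-path metrics of connected graphs with polynomially bounded positive integer edge lengths.

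## 6 Conclusion and Open Problems

In the plane, the Kamada–Kawai objective of a metric can be approximated within $1+\varepsilon$ with quasi-polynomial dependence on the aspect ratio. This answers Problem 3.1 of [7] for $k\le2$. That problem does not fix the dimension, and we prove nothing for $k\ge3$, where Lemma 4 fails.

Our cuts also need the triangle inequality and $\gamma\le2$, and the exponents in the running time are far too large for practical use. The main remaining question in the plane is whether polynomial time suffices for every graph.

## Appendix: Proofs of Main Results

### A.1 Proof of Lemma 3

Write $t_u=d_{ou}+\psi(u)$, where $\psi$ is $\frac14$-Lipschitz and $\psi(o)=0$. Then $t$ is $\frac54$-Lipschitz and takes values in $[0,2s]$. For a separated pair, $\tau$ lies between $t_i$ and $t_j$, which gives (i). For $u,v\in S_r$ we have $|t_u-t_v|\le4r$, which gives (ii).

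**Step 1: one round.** Fix $u\ne v$ in $C$. Condition on $o$ and on all $\zeta_m$ except one whose index attains the maximum in (4). Then $t_u-t_v$ is uniform on an interval of length at least $\beta d_{uv}$. Hence

$$\mathbb E|t_u-t_v|\ge\frac{\beta d_{uv}}4,\qquad\Pr\big[|t_u-t_v|\le4r\big]\le\frac{8r}{\beta d_{uv}}.\tag{6}$$

Given $o$ and $\zeta$, the pair is separated with probability $|t_u-t_v|/(2s)$, and

$$\Pr[u\in S_r\mid o,\zeta]\le2r/s.\tag{7}$$

**Step 2: acceptance and depth.** A long pair exists by the choice of $s$. By (6), each long pair is separated with probability at least $\beta/16$. The separated fraction is therefore at least $\beta/32$ with probability at least $\beta/32$. There are at most $2L$ scales, so by (7) and Markov's inequality some shell is too large with probability at most $\beta/64$. Thus a round accepts with probability at least $\beta/64$.

Along a path of the tree, $s$ never increases. While it stays the same, the number of long pairs shrinks by a factor $1-\beta/32$ at each step. Each of the $O(L)$ values of $s$ therefore lasts $O(L/\beta)$ steps, and the depth is $O(L^5)$.

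**Step 3: the error in the shells.** Consider one round, without conditioning on acceptance. By (6), (7) and $s\ge d_{uv}$,

$$\Pr[u,v\in S_r]\le\min\Big\{1,\frac{16}\beta\Big(\frac r{d_{uv}}\Big)^2\Big\}\le\frac{16}\beta\Big(\frac r{d_{uv}}\Big)^\gamma,$$

where the last step uses $0\le\gamma\le2$. So $\mathbb E\,r^{-\gamma}\sum_{u,v\in S_r}E_{uv}^p\lesssim L^3\Phi(C)$.

On acceptance, $|S_r|\lesssim L^4(r/s)|C|$. Using (7) and averaging over the uniform pivot gives

$$\mathbb E\Big[\mathbf 1_{\rm accept}\;r^{-\gamma}|S_r|\sum_{u\in S_r}E_{ou}^p\Big]\lesssim L^4r^{-\gamma}\Big(\frac rs\Big)^2\sum_{o,u\in C}E_{ou}^p\le L^4\Phi(C),$$

because $r^{-\gamma}(r/s)^2\le s^{-\gamma}\le d_{ou}^{-\gamma}$ for $o\neq u$.

Sum over the scales and divide by the acceptance probability. The accepted cut of $C$ satisfies $\mathbb E\sum_rr^{-\gamma}Q(S_r,o)\lesssim L^8\Phi(C)$. The nodes at any one depth are disjoint, so $\sum_C\Phi(C)\lesssim L^5\Phi([n])$ always holds. This proves (iii). ∎

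### A.2 Proof of Lemma 4

Translate the two configurations so that $a_1=b_1=0$. Let $c\le1/8$ be a small absolute constant. The points $a_3,a_4,b_3,b_4$ all have norm at most $4\rho+\lambda$, so the claim is immediate if $\lambda\ge c\rho$. Assume that $\lambda<c\rho$.

For $v\ne0$ write $\hat v=v/\|v\|$. For any $w$, put $h=\|v\|-\|v-w\|$. Then $|h|\le\|w\|$, and expanding $\|v-w\|^2$ gives

$$\langle w,\hat v\rangle=h+\frac{\|w\|^2-h^2}{2\|v\|}.\tag{8}$$

**Step 1: the two directions are not nearly parallel.** Let $D=\|b_0\|$ and $h=D-\|b_0-b_2\|$. By (i), $|h|\le\rho/2$. The law of cosines at $b_0$, with an angle $\theta\le1/2$, gives

$$\rho^2=h^2+4D(D-h)\sin^2(\theta/2)\le\frac{\rho^2}4+\frac{D(D+\rho/2)}4.$$

Hence $D\ge3\rho/2$. By (8), the number $\kappa_b=\langle\hat b_2,\hat b_0\rangle$ satisfies $|\kappa_b|\le\frac12+\frac13=\frac56$.

**Step 2: projections are stable.** Let $m\in\{0,2\}$ and $m'\in\{2,3,4\}$. Apply (8) to $(v,w)=(a_m,a_{m'})$ and to $(v,w)=(b_m,b_{m'})$. In both cases $\|v\|\ge\rho/2$ and $|h|\le\|w\|\le5\rho$. On this convex range, the right side of (8) has bounded partial derivatives in $\|v\|$, $\|w\|$ and $h$. By (iii), each of these three quantities differs by at most $2\lambda$ between the two cases. Therefore

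$$|\langle a_{m'},\hat a_m\rangle-\langle b_{m'},\hat b_m\rangle|\lesssim\lambda.\tag{9}$$

Taking $m=0$ and $m'=2$ shows that $\kappa_a=\langle\hat a_2,\hat a_0\rangle$ satisfies $|\kappa_a-\kappa_b|\lesssim\lambda/\rho$. For small enough $c$, this gives $|\kappa_a|\le11/12$.

**Step 3: two projections determine a length.** Suppose that a vector in the plane has inner products $X$ and $Y$ with two unit vectors whose inner product is $\kappa\in(-1,1)$. Its length then equals that of

$$\Big(X,\ \frac{Y-\kappa X}{\sqrt{1-\kappa^2}}\Big).$$

Apply this to $a_3-a_4$ with $\hat a_0,\hat a_2$, and to $b_3-b_4$ with $\hat b_0,\hat b_2$. The values $X,Y$ are $O(\rho)$, and by (9) they change by $O(\lambda)$. The value $\kappa$ changes by $O(\lambda/\rho)$ within $[-\frac{11}{12},\frac{11}{12}]$. The two lengths thus differ by $O(\lambda)$. ∎

### A.3 Proof of Lemma 5

**Step 1: a linear-algebra fact.** For $z=(a,b)$, let $P_\ell(z)=\|a-x_\ell\|^2-\|b-y_\ell\|^2$. For fixed $z$, this is a linear function of the vector

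$$\big(1,\ x_\ell,\ y_\ell,\ \|x_\ell\|^2-\|y_\ell\|^2\big)\in\mathbb R^6.$$

Given a nonempty index set $Z$, choose among its vectors a basis of their span with the largest volume. This is a barycentric spanner [5]. By Cramer's rule, each vector of $Z$ is a combination of the basis with coefficients in $[-1,1]$. Call the at most six chosen indices the *spanner* of $Z$. For every $z$ and $j\in Z$, some $\ell$ in the spanner satisfies

$$|P_j(z)|\le6|P_\ell(z)|.\tag{10}$$

**Step 2: choosing the landmarks.** For $j\in S$ put

$$w_j=\frac1{|S|}+\frac1Q\Big(\sum_{i\in S}E_{ij}^p+|S|E_{oj}^p\Big).$$

Then $\sum_jw_j\le2$ and $1/|S|\le w_j\le2$. Divide $S$ into $O(L)$ *classes* by the value of $\lfloor\log_2w_j\rfloor$. Divide the plane into 13 equal sectors with apex $y_o$, each of angle less than $1/2$. Split each class into *parts* according to the sector containing $y_j$, breaking ties arbitrarily.

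Choose any member $u$ of each nonempty part as its *center*, and put it in $U$. For each center $u$ and each $R\in\{1,2,4,\dots,2^L\}$, add the following landmarks:

- a member $v$ that minimizes $E_{uv}$ in the *ring* $\{v\text{ in the part of }u:\ R/2<\|y_v-y_u\|\le R\}$, if the ring is nonempty;
- for every class, the spanner of $\{\ell\text{ in the class}:\|y_\ell-y_u\|\le R\}$, if this set is nonempty.

These $O(L^3)$ landmarks get the weights $m_\ell=\lceil1/w_\ell\rceil$, so that $1/w_\ell\le m_\ell\le2/w_\ell$ and $m_\ell\le n$. Finally, add $o$ as a separate entry with weight $|S|$.

Let $\omega_i$ be the number

$$w_i+\frac1Q\sum_{\ell\in U}m_\ell E_{i\ell}^p,$$

rounded up to a multiple of $1/n$. Every landmark, including $o$, satisfies $m_\ell\sum_{i\in S}E_{i\ell}^p\le2Q$. Hence $\sum_i\omega_i\lesssim L^3$. Property (i) follows from $\delta(z_i,z_\ell)\le E_{i\ell}$.

**Step 3: light landmarks.** Fix $i,j,z$ as in (ii), and put

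$$\sigma=\|a-x_j\|+\|y_i-y_j\|\ge\eta r/4.$$

Call a landmark $\ell$ *light* if it is the entry $o$ or if $w_\ell\le2\min\{w_i,w_j\}$. A light landmark has $1/m_\ell\le2\min\{\omega_i,\omega_j\}$. Therefore

$$\delta(z,z_\ell)^p\le2\omega_j\Lambda(z),\qquad E_{i\ell}^p,\ E_{j\ell}^p,\ E_{o\ell}^p\le2Q\omega_i\omega_j.\tag{11}$$

The bounds on $E_{i\ell}$ and $E_{j\ell}$ use $m_\ell E_{i\ell}^p\le Q\omega_i$ and $m_\ell E_{j\ell}^p\le Q\omega_j$. The last bound is trivial for $\ell=o$. Otherwise it follows from $E_{o\ell}^p\le Qw_\ell/|S|\le2Qw_iw_j$.

Let $i'\in\{i,j\}$ have the smaller value of $w$. Let $u$ be the center of the part containing $i'$, and let $D=\|y_{i'}-y_u\|$. Every landmark in this part is light. We distinguish two cases.

**Case (a): $D\ge\max\{64r,\|y_i-y_j\|\}$.** Let $v$ be the landmark chosen from the ring around $u$ that contains $i'$. Then $E_{uv}\le E_{ui'}$, and $\rho=\|y_u-y_v\|$ satisfies $\rho\ge D/2\ge32r$. Define

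$$\lambda=\sum_{\ell\in\{o,u,v\}}\big(\delta(z,z_\ell)+E_{j\ell}\big)+E_{ou}+E_{ov}+E_{uv}.$$

We apply Lemma 4 to $z_o,z_u,z_v,z,z_j$, in this order. The points $y_u$ and $y_v$ lie in one sector, and by (5),

$$\big|\|y_o-y_u\|-\|y_o-y_v\|\big|\le4r+\frac{\rho+E_{uv}}4+E_{ou}+E_{ov}\le\frac{3\rho}8+\lambda.$$

Both $y_i$ and $y_j$ are within $2D\le4\rho$ of $y_u$. Condition (iii) holds by the definition of $\lambda$. Hence $\delta(z,z_j)\lesssim\lambda$. By (11) and $E_{uv}\le E_{ui'}$, the $p$-th power of each summand of $\lambda$ is at most $2\omega_j(\Lambda(z)+Q\omega_i)$. This proves (ii) in this case.

**Case (b): $D<\max\{64r,\|y_i-y_j\|\}$.** Here $\|y_j-y_u\|\le64r+2\sigma\lesssim\sigma/\eta$. Let $R$ be the least power of two that is at least $\max\{1,\|y_j-y_u\|\}$. Since $1\le r\le4\sigma/\eta$, we have $R\lesssim\sigma/\eta$.

Apply (10) to the spanner chosen for $u$, $R$ and the class of $j$. It gives a landmark $\ell$ with $w_\ell\le2w_j$ and $\|y_i-y_\ell\|\le\sigma+2R\lesssim\sigma/\eta$. Write $\delta_j=\delta(z,z_j)$ and $\delta_\ell=\delta(z,z_\ell)$. Then

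$$\delta_j\,\sigma=|P_j(z)|\le6|P_\ell(z)|\le6\,\delta_\ell\big(\delta_\ell+2\|y_i-y_\ell\|\big).$$

If $\delta_\ell<\sigma$, this gives $\delta_j\lesssim\delta_\ell/\eta$. Otherwise $\delta_j\le\sigma\le\delta_\ell$. In both cases (ii) follows from $\delta_\ell^p\le\Lambda(z)/m_\ell\le2\omega_j\Lambda(z)$. ∎

### A.4 Proof of Lemma 6

**Step 1: truncation.** Let $i\in A$, $j\in B$ and $a\in\Omega$. Write $\delta=\delta((a,y_i),z_j)$ and $e=e_{ij}(y)$. The residual of the positions $(a,x_j)$ differs from $e$ by at most $\delta$. If $\delta\le\eta e$, it lies in $[(1-\eta)e,(1+\eta)e]$. So in all cases

$$|f_{ij}(a,x_j)-f_{ij}(y_i,y_j)-g_{ij}(a,x_j)|\lesssim\eta f_{ij}(y_i,y_j).\tag{12}$$

Suppose that $\delta>\eta e$, and let $r$ be the scale with $r/2<d_{ij}\le r$. Both residuals are at most $2\delta/\eta$, so $|g_{ij}(a,x_j)|\lesssim r^{-\gamma}(\delta/\eta)^p$. Moreover, $\sigma=\|a-x_j\|+\|y_i-y_j\|$ is at least $\delta$, so

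$$d_{ij}\le\|y_i-y_j\|+e\le2\sigma/\eta.$$

Thus $\sigma\ge\eta r/4$, as Lemma 5(ii) requires.

**Step 2: sampling one scale.** For each nonempty shell choose $Q_r>Q(S_r,o)$. By Lemma 3(ii), Lemma 5 applies and gives $\Lambda$ and $\omega$. For $i\in A\cap S_r$ put

$$H(i,a)=r^{-\gamma}\big(\Lambda((a,y_i))+Q_r\omega_i\big).$$

For $i\in A$ put

$$G_r(i,a)=\sum_{j\in B:\ r/2<d_{ij}\le r}g_{ij}(a,x_j).$$

By Lemma 3(i), this sum is empty unless $i\in S_r$, and all its indices $j$ lie in $S_r$. By Step 1 and Lemma 5(ii), its $j$-th term is $O(\eta^{-2p}\omega_jH(i,a))$ in absolute value.

Draw $j\in S_r$ with probability $\pi_j=\omega_j/\sum_u\omega_u$. Divide the $j$-th term by $\pi_j$, taking the term to be zero if $j$ does not occur in the sum. This is an unbiased estimate of $G_r(i,a)$, of magnitude $O(\eta^{-2p}L^3H(i,a))$. Let $\hat G_r$ be the average of $O(\eta^{-4p-2}L^7)$ independent such estimates, using the same draws for all $(i,a)$. There are at most $N^2$ pairs $(i,a)$. By Hoeffding's inequality and a union bound, some outcome satisfies

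$$|\hat G_r(i,a)-G_r(i,a)|\le\eta H(i,a)\qquad(i\in A\cap S_r,\ a\in\Omega).\tag{13}$$

**Step 3: the table.** Define

$$T_r(i,a)=\hat G_r(i,a)+\eta r^{-\gamma}\,\mathbf 1[i\in S_r]\,\Lambda((a,y_i)),$$

with $T_r=0$ for an empty shell, and let $T=\sum_rT_r$. The two summands of $T_r$ consist of terms of types (I) and (II), respectively. Their coefficients have the required form, because the $m_\ell$ and the $n\omega_j$ are integers of size $O(nL^3)$. Hence $T\in\mathcal M_C$ when $c_1$ is large enough.

For $i\notin S_r$, both $G_r$ and $T_r$ vanish. For $i\in A\cap S_r$, (13) and Lemma 5(i) give

$$(G_r-T_r)(i,a)\le\eta r^{-\gamma}Q_r\omega_i\quad\text{for all }a,\qquad(T_r-G_r)(i,x_i)\le3\eta r^{-\gamma}Q_r\omega_i.$$

By (12), the difference $F(i,a)-\sum_rG_r(i,a)$ varies with $a$ by at most $O(\eta)\sum_{j\in B}f_{ij}(y_i,y_j)$. Summing over $i$ and $r$ bounds $\mathrm{gap}_C(T,x)$ as claimed, with $Q_r$ in place of $Q(S_r,o)$. The menu does not depend on $Q_r$, so we may let $Q_r$ decrease to $Q(S_r,o)$. ∎

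### A.5 Proof of Theorem 7

Let $x$ be optimal on $\Omega^n$. Then $\Phi([n])\le2^p(\mathrm{cost}(x)+\mathrm{cost}(y))\lesssim\mathrm{cost}(y)$. Theorem 2, Lemma 6 and Lemma 3(iii) now give the first claim.

Choose $\eta=\Theta(\varepsilon/L^{16})$ so that the coefficient of $\mathrm{cost}(y)$ is at most $\varepsilon/20$. The tree has depth $O(L^5)$, so each call takes time $\exp((L/\varepsilon)^{O(1)})$. Start from any $y\in\Omega^n$, whose cost is $N^{O(1)}$, and iterate. Allowing for rounded coefficients, the expected costs $X_t$ satisfy

$$X_{t+1}\le\mathrm{OPT}_\Omega+\frac\varepsilon{20}X_t+\frac1{40N}.$$

After $O(L)$ calls, $X_t\le(1+\varepsilon/10)\mathrm{OPT}_\Omega+1/(10N)$. Markov's inequality, applied to the nonnegative excess over $\mathrm{OPT}_\Omega$, completes the proof. ∎

### A.6 Proof of Lemma 8

Let $x$ be optimal in $\mathbb R^k$. Comparing with a constant embedding gives $\mathrm{cost}(x)\le n^2\Delta^p/2$. All weights are at least $\Delta^{-2}$, so some $u$ has $\operatorname{avg}_je_{uj}(x)^p\le\Delta^{p+2}\le\Delta^{3p}$. Translate $x_u$ to the origin. Then

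$$\operatorname*{avg}_j\|x_j\|\le2\Delta^3.\tag{14}$$

(i) Project all points onto the ball of radius $R=4\Delta^{p+3}/\alpha$. By (14), at most $2\Delta^3n/R$ points move. No distance grows, so the cost of a pair grows by at most $\Delta^p$. The total increase is at most $\alpha n^2/2$. Near this ball each $f_{ij}$ is $(\Delta/\alpha)^{O(1)}$-Lipschitz. Rounding to a grid of mesh $(\alpha/\Delta)^{O(1)}$ therefore adds at most another $\alpha n^2/2$.

(ii) By (14), at least half of the points lie in the ball of radius $4\Delta^3$. Partition this ball into $O(\Delta^6)$ cells of diameter at most $1/2$. If $n\ge c_0\Delta^6$, then by convexity the number of pairs that share a cell is $\gtrsim n^2/\Delta^6$. Each such pair costs at least $2^{-p}\Delta^{-2}$.

(iii) Let $\theta=(\Delta^2\,\mathrm{OPT})^{1/p}$, which bounds every residual of $x$. Suppose that $\theta\le c\Delta^{-5}$ for a small absolute constant $c$, since otherwise $\mathrm{OPT}\ge\Delta^{-O(1)}$.

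The integer matrix $G_{ij}=d_{1i}^2+d_{1j}^2-d_{ij}^2$ differs entrywise by $O(\theta\Delta)$ from $2\langle x_i-x_1,x_j-x_1\rangle$. The latter matrix is positive semidefinite and has rank at most $k$. Corresponding minors of order at most $3$ differ by $O(\theta\Delta^5)<1$. By integrality, all minors of $G$ of order $k+1$ vanish, and its smaller principal minors are nonnegative. So $G$ is positive semidefinite of rank at most $k$. Factoring $G/2$ as a Gram matrix realizes $d$ exactly in $\mathbb R^k$. ∎

### A.7 Proofs of Theorem 9 and Corollary 10

The running time follows from $K=(\Delta/\alpha)^{O(1)}$. If Algorithm 3 stops at Step 2, the guarantee follows from Theorem 7 and Lemma 8(i). Assume from now on that $n>100K^{22}$.

Write $\mathrm{val}_I(\mu)=\operatorname{avg}_{i\in I}F^I_\mu(i,\mu_i)$. For an embedding $x$ of $[n]$, we have $\mathrm{val}_{[n]}(x)=2\,\mathrm{cost}(x)/n^2$. Let $x^*$ be optimal on $\Omega^n$.

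**Step 1: duality.** For a table $T$ with entries in $[0,K]$, let $V(T)=\min_\mu\max_\nu\Gamma_{[n]}(T;\mu,\nu)$. Taking $\nu=\mu$ shows that the minimizer satisfies

$$\mathrm{val}_{[n]}(\mu)\le V(T).\tag{15}$$

The function $\Gamma_{[n]}$ is affine in each of $\mu$ and $\nu$. By the minimax theorem there is a $\nu$, depending only on $T$, such that $V(T)=\operatorname{avg}_{i\in[n]}\chi_i$, where

$$\chi_i=\min_a\big(T(i,a)+F_\nu^{[n]}(i,a)\big)-T(i,\nu_i)\in[-K,2K].$$

**Step 2: good events.** The draws are distinct with probability at least $0.99$. The call to Theorem 7 succeeds with probability at least $0.9$. When $c_2$ is large, each of the following three events fails with probability at most $0.01$.

(a) $\mathrm{val}_I(x^*)\le\mathrm{val}_{[n]}(x^*)+1/K$.

The expectation of the left side is at most $\mathrm{val}_{[n]}(x^*)$, and one draw changes it by at most $2K/|I|$. McDiarmid's inequality applies.

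(b) $|F_x^J-F_x^I|\le1/K$ on $I\times\Omega$.

Given the set $I$ and the solution $x$, the set $J$ is a uniform subset of size $K^5$. Hoeffding's inequality for sampling without replacement bounds the failure probability by $2K^{12}e^{-2K}$.

(c) For every $x'\in\Omega^J$, the table $T=F_{x'}^J$ and its $\nu$ and $\chi$ satisfy

$$\Big|\operatorname*{avg}_{i\in I}\chi_i-V(T)\Big|\le\frac2K,\qquad|F_\nu^I-F_\nu^{[n]}|\le\frac2K\ \text{ on }I\times\Omega.$$

Condition on $J$, which fixes at most $K^{K^5}$ tables. For the second inequality, also condition on the draw at which it is evaluated. The conditioned draws shift either average by at most $3K(K^5+1)/K^{11}\le1/K$. The other draws are independent, so each single inequality fails with probability $\exp(-\Omega(K^7))$. A union bound over the tables, draws and positions suffices.

**Step 3: conclusion.** All these events hold together with probability at least $2/3$. Take $T=F_x^J$ and its $\nu$. By (c) and the definition of $\chi$,

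$$\Gamma_I(T;x,\nu)\ge\operatorname*{avg}_{i\in I}\chi_i-\frac2K\ge V(T)-\frac4K.$$

By the symmetry of $f$, we have $\operatorname{avg}_{i\in I}F_\nu^I(i,x_i)=\operatorname{avg}_{i\in I}F_x^I(i,\nu_i)$. So (b) gives $\Gamma_I(T;x,\nu)\le\mathrm{val}_I(x)+2/K$. Combining these bounds with (15), Theorem 7 and (a) yields

$$\mathrm{val}_{[n]}(\mu)\le\mathrm{val}_I(x)+\frac6K\le(1+\varepsilon)\,\mathrm{val}_{[n]}(x^*)+O(1/K).$$

Rounding by conditional expectations does not increase this value. By Lemma 8(i) and $K\ge c_2/\alpha$, the output costs at most

$$(1+\varepsilon)\Big(\mathrm{OPT}+\frac{\alpha n^2}2\Big)+O(n^2/K)\le(1+\varepsilon)\mathrm{OPT}+\alpha n^2.$$

This proves Theorem 9.

For Corollary 10, first test whether the matrix $G$ of Section A.6 gives an exact embedding. If it does not, then $\mathrm{OPT}\ge n^2\Delta^{-O(1)}$. This follows from Lemma 8(ii) when $n\ge c_0\Delta^6$, and from Lemma 8(iii) otherwise. Apply Theorem 9 with $\varepsilon/2$ in place of $\varepsilon$ and with $\alpha=\varepsilon\Delta^{-O(1)}$.

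In case (i) of the corollary, $n\ge c_0\Delta^6$ holds for all large $n$, and the running time is polynomial once $c$ is small enough. In case (ii), $d$ is integral and $\Delta=n^{O(1)}$. ∎
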